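# On the Depth of Proofs with the Barcan Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how deeply boxes and quantifier blocks must be nested in proofs of constant-domain quantified modal logic, for K and its extensions by the axioms $T,D,4,B,5$. The proofs are axiomatic, so arbitrary cuts are allowed. Propositional modal theorems count as axioms, and subformulas of the end formula count as atoms. For the six Euclidean logics a constant depth suffices. For K, D, T, KB, KDB and KTB the worst case is linear in the modal depth of the theorem. For K4, KD4 and S4 there is no computable bound, even for theorems with two nested boxes and two nested quantifier blocks. Yet either kind of nesting alone can always be kept bounded.

The lower bounds pass to every calculus whose inferences decompose, with a bounded increase of depth, into propositional modal inferences and instances of finitely many derivable schemes. In particular, cut-elimination fails in Kushida's hypersequent calculi with the Barcan rule for all nine non-Euclidean logics. We also show that the depth of axiomatic proofs in the intuitionistic logic of constant domains has no computable bound.

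## 1. Introduction.

The simplest semantics of quantified modal logic gives all worlds the same domain. Its syntactic counterpart is the Barcan formula

$$\forall x\Box A\supset\Box\forall xA .$$

This formula is a source of difficulty in proof theory. Without it, logics such as K, T, K4 and S4 have ordinary cut-free sequent or tableau systems [6]. With it, one turns to richer frameworks such as nested sequents [2, 15], which are trees of sequents of unbounded height.

Kushida [12] recently studied how much can be done at height one. His hypersequents have ordinary components $\Gamma\to\Delta$ and components $\Gamma\Rightarrow\Delta$ which are read under a box. The Barcan formula corresponds to the rule

$$\frac{\mathcal H\mid\Gamma\Rightarrow\Delta,A}{\mathcal H\mid\Gamma\Rightarrow\Delta,\forall xA}\qquad(x\text{ not free in the conclusion}).$$

He left open cut-elimination for his quantified calculi, and asked what the minimum depth is if deeper nesting is needed.

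We answer the question of depth for the logics with the Barcan formula. A lower bound for cut-free proofs alone would leave an easy way out, since in propositional modal logic cuts on subformulas often replace nesting [19]. We therefore allow arbitrary cuts and measure the formulas of an axiomatic proof. We count the nested boxes and the nested quantifier blocks that a line adds to the subformulas of the end formula. For example, a nested sequent of height $d$ made of such subformulas adds $d$ boxes and no blocks. The least simultaneous bound on the two counts is as follows in the worst case.

| Logic, with the Barcan formula | Necessary depth |
|---|---|
| K5, K45, KD5, KD45, KB5, S5 | bounded by a constant |
| K, D, T, KB, KDB, KTB | linear in the modal depth of the theorem |
| K4, KD4, S4 | no computable bound in the length of the theorem |

Thus in constant-domain S4 some theorems of modal depth 2 require lemmas of non-computably large depth. This is a trade-off. Each of these theorems has one proof of modal depth at most 3, and another with a bounded number of nested blocks, but the two bounds cannot be had together. The absence of a computable bound extends to the intuitionistic logic of constant domains, CD.

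The closest earlier results concern cut-free proofs and interpolation. López-Escobar [14] obtained negative results on cut-free sequent calculi for CD with rules of a restricted form, and Kashima and Shimura [11] recovered cut-elimination in a modified calculus. Fine [5] and Mints, Olkhovikov and Urquhart [17] refuted interpolation for constant domains. In propositional logic, Lellmann [13] proved limitations of hypersequent rule formats, while Bezhanishvili and Ghilardi [1] and Ciabattoni, Lang and Ramanayake [4] studied bounds on the formulas of a proof as substitutes for cut-elimination. To our knowledge, no earlier result gives an unbounded lower bound on the depth of proofs with arbitrary cuts in the present logics.

Our test sentences describe a chain of $t+1$ worlds along which the graph of a game is copied. The first world says that the game of $t$ moves is lost, and the last says that it is won. A refutation can keep the whole chain in view, using about $t$ boxes. It can also carry the statement "the game is lost" from world to world, using about $t$ quantifier blocks. We show that one of these two costs is unavoidable. The idea of letting two worlds certify incompatible properties of shared predicates comes from Fine [5], and the use of a halting computation is in the spirit of Friedman [7]. Game trees are a standard tool for quantifier alternation [3], and §5 uses the functor semantics of Ghilardi [8].

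In §2 we define depth and state the main theorems. The upper bounds are proved in §3. In §4 we construct the test sentences, and in §5 and §6 we prove the lower bounds. We transfer these to other calculi in §7 and to CD in §8. Some questions are collected in §9.

## 2. Proof System

We use the language

$$A\longrightarrow\bot\mid p(x_1,\dots,x_n)\mid\neg A\mid A\wedge A\mid\Box A\mid\forall xA ,$$

without equality, constants or function symbols. The symbols $\top,\vee,\supset,\leftrightarrow,\Diamond$ are the usual abbreviations, and $\exists\bar xA$ is $\neg\forall\bar x\neg A$. Formulas differing only in the names of bound variables are identified. We write $|A|$ for the length and $\mathrm{md}(A)$ for the modal depth of $A$.

For a normal propositional modal logic M, the system M+BF has the following axioms.

- (A1) All substitution instances of theorems of M.
- (A2) $\forall xA\supset A[y/x]$.
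- (A3) $\forall x(A\supset B)\supset(A\supset\forall xB)$, where $x$ is not free in $A$.
- (BF) $\forall x\Box A\supset\Box\forall xA$.

Its rules are modus ponens, necessitation and generalization. We sort the fifteen basic logics into three groups.

- I: K5, K45, KD5, KD45, KB5, S5
- II: K, D, T, KB, KDB, KTB
- III: K4, KD4, S4

For these logics an *M-frame* is a frame which is serial, reflexive, transitive, symmetric or Euclidean as the axioms of M require. We use the standard facts that M is complete for the M-frames and that M+BF is sound for the constant-domain models on them [10].

**Definition 2.1.** A *block* is a string $\forall x_1\cdots\forall x_n$ of any length. A formula has *depth $(d,q)$* if it can be built from atomic formulas and $\bot$ by $\neg,\wedge,\Box$ and blocks, with at most $d$ boxes and at most $q$ blocks along each branch of the construction.

For a sentence $\varphi$, let $\Sigma(\varphi)$ consist of the subformulas of $\varphi$ and their instances under substitution of variables. A formula has *depth $(d,q)$ over $\varphi$* if it can be built in the same way when members of $\Sigma(\varphi)$ may also be used as atoms. A proof has a given depth if all its lines do.

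For a sentence $\varphi$ provable in M+BF, $\delta_{\mathsf M}(\varphi)$ is the least $k$ such that $\varphi$ has a proof of depth $(k,k)$ over $\varphi$.

No restriction is put on Boolean structure or on the number of variables. Below, theorems of M+BF are always sentences.

**Theorem 2.2 (Trichotomy).** *There is a constant $\kappa$ with the following properties.*

1. *If M is in group I, then $\delta_{\mathsf M}(\varphi)\le\kappa$ for every theorem $\varphi$ of M+BF.*
2. *If M is in group II, then $\delta_{\mathsf M}(\varphi)\le\mathrm{md}(\varphi)+\kappa$ for every theorem $\varphi$. For every $n$ there is a theorem $\varphi$ with $\mathrm{md}(\varphi)\le n$ and $\delta_{\mathsf M}(\varphi)\ge n/2-4$.*
3. *If M is in group III, then for every computable $f:\mathbb N\to\mathbb N$ there is a theorem $\varphi$ of depth $(2,2)$ with $\delta_{\mathsf M}(\varphi)>f(|\varphi|)$.*

**Theorem 2.3.** *Let M be in group II or III. Every theorem $\varphi$ of M+BF has a proof of depth $(d,\kappa)$ over $\varphi$ for some $d$, and a proof of depth $(1,q)$ over $\varphi$ for some $q$.*

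## 3. Upper Bounds

In this section we carry out two Henkin constructions, keeping track of the formulas that they use. Fix a sentence $\varphi$ and write $\Sigma=\Sigma(\varphi)$. Call $\varphi$ *M-valid* if it holds in all constant-domain models on M-frames. The first construction follows the usual completeness argument for nested sequents.

**Lemma 3.1.** *There is a constant $\kappa\ge2$ such that every M-valid $\varphi$ has a proof of depth $(d,\kappa)$ over $\varphi$, where $d=2$ in group I, $d=\mathrm{md}(\varphi)$ in group II, and $d$ is some finite number in group III.*

*Proof.* Put $h=2$, $h=\mathrm{md}(\varphi)$ or $h=\infty$, respectively. Consider finite trees $T$ of height at most $h$, with the root at level 0. Each node $w$ carries a finite set $T(w)$ of members of $\Sigma$ and negations of such members. Define

$$\tau(T)=\bigwedge T(\mathrm{root})\wedge\bigwedge_i\Diamond\tau(T_i),$$

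where the $T_i$ are the immediate subtrees. Call $T$ *consistent* if $\neg\tau(T)$ has no proof of depth $(h,\kappa)$ over $\varphi$. Suppose that $\varphi$ has no such proof, so that the one-node tree $\{\neg\varphi\}$ is consistent. The following operations, leading from $T$ to $T'$, preserve consistency.

(i) Given $w$ and $A\in\Sigma$, add a suitable one of $A,\neg A$ to $T(w)$.

(ii) If $\forall xA\in T(w)$, add $A[y/x]$ for any $y$. If $\neg\forall xA\in T(w)$, add $\neg A[y/x]$ for a fresh $y$.

(iii) If $w$ has level less than $h$ and $\neg\Box A\in T(w)$, give $w$ a child labelled $\{\neg A\}$. If M contains $D$, any node of level less than $h$ may also receive a child with empty label.

(iv) In group I, if $w$ has level 2 and $\neg\Box A\in T(w)$, give $w$ a sibling labelled $\{\neg A\}$.

Operations (i), (iii) and (iv) are justified by (A1). For (iv), note that in a Euclidean frame $rRaRbRc$ implies $aRc$. The first part of (ii) follows from (A2) by applying necessitation and (A1) along the branch from $w$ to the root.

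For the second part of (ii), we prove $\tau(T_v)\supset\exists y\,\tau(T'_v)$ for the subtrees at $v=w$ and then at each ancestor $v$ of $w$. At $w$ this is predicate logic. Up to the order of conjuncts, the passage to a parent is

$$\frac{X\supset\exists yY}{Z\wedge\Diamond X\supset\exists y(Z\wedge\Diamond Y)}\qquad(y\text{ not free in }Z).\tag{1}$$

This has one fixed schematic derivation, using necessitation, (A1), (BF) and predicate logic. In it $X,Y$ occur under at most one box and $Z$ under none. At the root, a proof of $\neg\tau(T')$ then yields one of $\neg\tau(T)$ by generalization. We choose $\kappa$ to bound the nesting of blocks in these finitely many schematic derivations.

Apply the operations fairly, and let $T$ now denote the limit tree. Let $R$ be the closure of its parent–child relation under those of reflexivity, symmetry, transitivity and the Euclidean condition that M requires. Then

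$$wRw'\text{ and }\Box A\in T(w)\quad\text{imply}\quad A\in T(w').\tag{2}$$

Otherwise $\Box A$ at $w$, $\neg A$ at $w'$, and the edges responsible for $wRw'$ all occur in some finite stage $T^0$. Read $\tau(T^0)$ as a propositional modal formula, treating atomic and quantified formulas as variables. Satisfying it on an M-frame would give a homomorphism of $T^0$ into that frame which makes all labels true. This homomorphism would send $(w,w')$ to an edge, which is impossible. So $\neg\tau(T^0)$ is an axiom (A1), contrary to consistency. The same argument shows that the labels respect the Boolean connectives.

Take the variables as the domain, and let an atomic formula be true at $w$ iff it is in $T(w)$. In groups I and III, induction using (i)–(iv) and (2) shows that $A\in\Sigma$ is true at $w$ iff $A\in T(w)$. In group I, siblings are $R$-related, and nodes other than the root are reflexive, so the frame is serial when required.

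In group II the same induction works for the formulas with $\mathrm{md}(A)\le h-\mathrm{level}(w)$, since an $R$-step raises the level by at most one. It is unaffected by adding loops at level $h$, which we do when seriality is required.

In each case $\varphi$ fails at the root of a constant-domain model on an M-frame. ∎

In particular, every M-valid sentence is a theorem of M+BF. The second construction saves boxes at the expense of quantifiers.

**Lemma 3.2.** *If M is in group II or III, every M-valid $\varphi$ has a proof of depth $(1,q)$ over $\varphi$ for some $q$.*

*Proof.* For $i=0,1$, let $\Phi_i$ be the set of formulas having depth $(i,q)$ over $\varphi$ for some $q$. Both sets are closed under Boolean operations, quantification and substitution of variables. Consistency now refers to proofs with all lines in $\Phi_1$. Thus classical predicate logic is available in $\Phi_1$, and necessitation is available for $\Phi_0$.

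For a finite set $X$ of variables, an *$X$-type* is a maximal consistent set of $\Phi_1$-formulas with free variables in $X$. For $X$-types write $\Delta\prec\Lambda$ if $\Box B\in\Delta$ implies $B\in\Lambda$ for all $B\in\Phi_0$. Equivalently, $B\in\Lambda\cap\Phi_0$ implies $\Diamond B\in\Delta$. The usual argument by necessitation shows that, if $\neg\Box B\in\Delta$ and $B\in\Phi_0$, there is a type $\Lambda\succ\Delta$ containing $\neg B$.

**Claim 1.** Let $\Delta\prec\Lambda$ be $X$-types and $y\notin X$. If one of them is extended to an $(X\cup\{y\})$-type, the other can be extended so that $\prec$ still holds.

Given $\Lambda'\supseteq\Lambda$, consider $\Delta\cup\{\Diamond B:B\in\Lambda'\cap\Phi_0\}$. These formulas $B$ are closed under conjunction. For each of them $\exists yB\in\Lambda$, hence $\Diamond\exists yB\in\Delta$, and hence $\exists y\Diamond B\in\Delta$ by (BF). As $y$ is not free in $\Delta$, the set is consistent.

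Given $\Delta'\supseteq\Delta$, consider $\Lambda\cup\{B\in\Phi_0:\Box B\in\Delta'\}$. These formulas $B$ are again closed under conjunction. For each of them $\Box\exists yB\in\Delta$, hence $\exists yB\in\Lambda$. So this set is consistent too. Extending the sets to types proves the claim.

Suppose that $\neg\varphi$ is consistent. Starting from one $\{x_0\}$-type containing it, build finite trees of $X$-types in which $\prec$ holds from parent to child. For $\neg\Box B$ with $B\in\Phi_0$, add a child containing $\neg B$. The case $B=\bot$ provides seriality when required. For $\neg\forall xA$, add $\neg A[y/x]$ at its node with $y$ fresh, extend that label to an $(X\cup\{y\})$-type, and extend all other labels outward along the tree by Claim 1.

Take the limit of a fair sequence of these steps. Its domain is the union of the sets $X$, and $R$ and the valuation are defined as in Lemma 3.1. It remains to check (2) for $\Box A\in\Sigma$. Tree edges satisfy it by definition. Loops, reversed edges and descending paths are handled, respectively, by

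$$\Box A\supset A,\qquad\neg A\supset\Box\neg\Box A,\qquad\Box A\supset\Box\Box A .$$

These lie in $\Phi_1$ because $\Box A\in\Phi_0$. No other pairs belong to $R$ in groups II and III. The truth lemma for $\Sigma$ follows, so $\varphi$ is not M-valid. ∎

The two lemmas give Theorem 2.3 and the upper bounds of Theorem 2.2.

## 4. The Test Sentences

### 4.1 Clocks

A *clock of length $t$* is a sentence $\mu$ of depth $(0,2)$, containing predicate letters $Z,S,H$ and possibly others, with two properties.

- (C1) Every model of $\mu$ has elements $c_0,\dots,c_t$ with $Z(c_0)$, $S(c_i,c_{i+1})$ for $i<t$, and $H(c_t)$.
- (C2) The letters of $\mu$ have an interpretation by relations on $\mathbb N$, with $Z=\{0\}$, $S=\{(i,i+1):i<t\}$ and $H=\{t\}$, which makes $\mu$ true over every domain containing $\mathbb N$.

Given a deterministic two-counter machine, take a ternary letter $C_l$ for each instruction label $l$. Let $\mu$ be the conjunction of $\exists xZ(x)$ and the universal closures of

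$$Z(x)\supset N(x)\wedge C_{\rm start}(x,x,x),\qquad N(x)\supset\exists y(N(y)\wedge E(x,y)),$$

$$C_{\rm halt}(u,x,y)\supset H(u),\qquad C_l(u,x,y)\wedge E(u,v)\supset S(u,v)\quad(l\ne{\rm halt}),$$

together with clauses for the instructions. An increment of the first counter gives

$$C_l(u,x,y)\wedge E(u,v)\wedge E(x,x')\supset C_{l'}(v,x',y).$$

A zero test with decrement gives

$$C_l(u,x,y)\wedge E(u,v)\wedge Z(x)\supset C_{l'}(v,x,y),$$

$$C_l(u,x,y)\wedge E(u,v)\wedge E(x',x)\supset C_{l''}(v,x',y).$$

The second counter is treated symmetrically.

If the machine, started with zero counters, halts after exactly $t$ steps, then $\mu$ is a clock of length $t$. For (C1), choose an infinite $E$-sequence starting in $Z$ and follow the computation along it. For (C2), let $N$ be $\mathbb N$, let $E$ be the successor relation, and let the $C_l$ record the actual run. So clocks of every length exist. Since halting from zero counters is undecidable [16], $t$ has no bound computable from the machine.

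### 4.2 Two games

A *board* is a set containing $\mathbb N$ with a binary relation $G$. On any set with a binary relation $G$, put

$$V_0=\emptyset,\qquad V_{i+1}=\{x:\text{there is }y\notin V_i\text{ with }G(x,y)\}.$$

For boards with finite tuples, write $(\mathcal A,\bar a)\equiv_0(\mathcal B,\bar b)$ if $\bar a\mapsto\bar b$, together with the identity on $\mathbb N$, is a partial isomorphism. Write $(\mathcal A,\bar a)\equiv_{q+1}(\mathcal B,\bar b)$ if every extension of either tuple by finitely many elements has a matching extension of the other such that $\equiv_q$ holds. These are equivalence relations, and $\equiv_{q+1}$ implies $\equiv_q$.

**Lemma 4.1.** *For $t\ge2$ there are boards $\mathcal A\subseteq\mathcal B$ such that $\mathcal A\setminus\mathbb N$ is infinite and:*

1. *$0\notin V_t$ in $\mathcal A$, whereas $0\in V_t$ in $\mathcal B$;*
2. *$(\mathcal A,\bar a)\equiv_{t-1}(\mathcal B,\bar a)$ for every tuple $\bar a$ in $\mathcal A$.*

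*Proof.* Regard a rooted tree as a board by calling its root 0, taking $G$ to be the child relation, and adding $1,2,\dots$ as isolated points. Let $\mathcal A_0$ be a single node and $\mathcal B_0$ a root with one child. The immediate subtrees of $\mathcal A_{j+1}$ are countably infinitely many copies of $\mathcal B_j$. The tree $\mathcal B_{j+1}$ is $\mathcal A_{j+1}$ with one further immediate subtree, a copy of $\mathcal A_j$.

By induction on $j$, for every $i>j$ the root of $\mathcal A_j$ is outside $V_i$ and the root of $\mathcal B_j$ is in $V_i$.

We next show that $(\mathcal A_j,\bar a)\equiv_j(\mathcal B_j,\bar a)$ for all $\bar a$ in $\mathcal A_j$. This is clear for $j=0$. For the step, define $g_r:\mathcal B_{j+1}\to\mathcal A_{j+1}$ as follows. It fixes $\mathbb N$ and the first $r$ copies of $\mathcal B_j$, includes the copy of $\mathcal A_j$ into copy number $r+1$, and shifts the remaining copies by one.

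This map matches the immediate subtrees bijectively, and on each of them it preserves $\equiv_j$, by isomorphism or by the induction hypothesis. Answering the moves separately in each pair of subtrees gives

$$(\mathcal B_{j+1},\bar b)\equiv_j(\mathcal A_{j+1},g_r\bar b)\quad\text{for all }\bar b .$$

Now fix $\bar a$ in $\mathcal A_{j+1}$. An extension $\bar b$ in $\mathcal B_{j+1}$ is answered by $g_r\bar b$, with $r$ so large that $g_r$ fixes $\bar a$. An extension $\bar a'$ in $\mathcal A_{j+1}$ is answered by itself, since some $g_r$ fixes $\bar a\bar a'$. This proves $\equiv_{j+1}$.

Take $\mathcal A=\mathcal A_{t-1}$ and $\mathcal B=\mathcal B_{t-1}$. ∎

### 4.3 The sentences

Let $\mu$ be a clock of length $t\ge2$, and let $P,G,W$ be new letters. Read $P(u)$ as "this world is at stage $u$" and $W(u,x)$ as "$x\in V_u$". Let $\mathit{Rec}$ be the conjunction of the universal closures of

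$$Z(u)\supset\neg W(u,x),\qquad S(u,v)\supset\big(W(v,x)\leftrightarrow\exists y(G(x,y)\wedge\neg W(u,y))\big).$$

Put

$$\begin{aligned}
\mathit{Win}&=\mathit{Rec}\wedge\forall u\forall x(H(u)\wedge Z(x)\supset W(u,x)),\\
\mathit{Lose}&=\mathit{Rec}\wedge\forall u\forall x(H(u)\wedge Z(x)\supset\neg W(u,x)),\\
\mathit{Start}&=\mu\wedge\forall u(Z(u)\supset P(u))\wedge\mathit{Lose}.
\end{aligned}$$

Let $\Gamma$ be the conjunction of the universal closures of the following formulas. In (G3), $\pm G$ is either $G$ in both places or $\neg G$ in both places, and both versions are included.

- (G1) $Z(u)\supset\Box Z(u)$, $\ S(u,v)\supset\Box S(u,v)$, $\ H(u)\supset\Box H(u)$.
- (G2) $P(u)\wedge S(u,v)\supset\Diamond P(v)$.
- (G3) $P(u)\wedge S(u,v)\wedge\pm G(x,y)\supset\Box(P(v)\supset\pm G(x,y))$.
- (G4) $\exists u(P(u)\wedge H(u))\supset\mathit{Win}$.

Then $\Gamma$ has depth $(1,2)$. Put $\Gamma_0=\Gamma$ and $\Gamma_{j+1}=\Gamma\wedge\Box\Gamma_j$, and define

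$$\varphi_\mu=\neg(\mathit{Start}\wedge\Gamma_1),\qquad\psi_\mu=\neg(\mathit{Start}\wedge\Gamma_t).$$

The sentence $\varphi_\mu$ has depth $(2,2)$ and can be written down without knowing $t$. The sentence $\psi_\mu$ has modal depth $t+1$.

**Lemma 4.2.** *K+BF proves $\psi_\mu$, and K4+BF proves $\varphi_\mu$.*

*Proof.* Suppose that $\mathit{Start}\wedge\Gamma_t$ holds at a world $w_0$ of a constant-domain model. Take $c_0,\dots,c_t$ by (C1). By (G1) and (G2) there is a chain $w_0Rw_1R\cdots Rw_t$ such that $P(c_i)$, $\Gamma_{t-i}$ and all the facts listed in (C1) hold at $w_i$.

By (G3), $G$ is the same relation at all the $w_i$. By (G4), $\mathit{Win}$ holds at $w_t$. So $\mathit{Rec}$ holds at both $w_0$ and $w_t$, and induction on $j$ shows that $W(c_j,\cdot)$ is $V_j$ at both. Now $\mathit{Lose}$ gives $c_0\notin V_t$ and $\mathit{Win}$ gives $c_0\in V_t$, a contradiction.

Thus $\psi_\mu$ is K-valid. On transitive frames $\Gamma_1$ implies $\Gamma_t$, so $\varphi_\mu$ is K4-valid. Apply Lemma 3.1. ∎

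## 5. Failure of Computable Bounds for K4, KD4 and S4

In this section we refute $\varphi_\mu$ in a model which satisfies all instances of (BF) of small depth. The argument covers every M containing K4 and contained in Grzegorczyk's logic Grz or in the provability logic GL. We only need that Grz is valid on partial orders of finite height, and GL on strict partial orders of finite height. The logics of group III are contained in Grz.

Take $\mathcal A,\mathcal B$ from Lemma 4.1. The model has *stages* $0,\dots,t$. The domain $D_i$ and the relation $G$ are those of $\mathcal A$ at stage 0, and those of $\mathcal B$ at all other stages. At stage $i$:

- the letters of $\mu$ are interpreted by (C2), and $P=\{i\}$;
- if $i\in\{0,t\}$, then $W=\{(j,x):j\le t,\ x\in V_j\}$, computed in the board of that stage;
- if $0<i<t$, then $W$ is empty;
- all other letters are empty.

The *arrows* from stage $i$ to stage $j$ are the following maps $D_i\to D_j$:

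- the identity, if $j=i$ (omitted in the case of GL);
- the inclusion, if $j=i+1$;
- all maps fixing $\mathbb N$ pointwise, if $j\ge i+2$.

Arrows of the last kind are called *long*. The arrows are closed under composition.

A *state* is a pair $(i,\sigma)$ with $\sigma$ an assignment into $D_i$. Its successors are the states $(j,g\circ\sigma)$ for arrows $g$ from $i$ to $j$. Quantifiers range over $D_i$, and $\Box$ ranges over successors. By induction, truth depends only on the values of the free variables, and the usual substitution lemma holds. So we may write $i\models A(\bar a)$. We note three facts.

**F1.** The axioms (A1)–(A3) hold at all states, and the three rules preserve truth at all states. For (A1), the states form a partial order of finite height, which is strict in the case of GL.

**F2.** $\Gamma$ holds at all states and $\mathit{Start}$ holds at stage 0, so $\varphi_\mu$ fails at stage 0. For (G1), arrows fix $\mathbb N$. For (G2) and (G3), $P(i+1)$ holds only at stage $i+1$, and the only arrow to it from stage $i$ is the inclusion. For (G4) and $\mathit{Lose}$, use Lemma 4.1(1).

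**F3.** If $0<i<t$ and $(\mathcal B,\bar b)\equiv_0(\mathcal B,\bar b')$, then $\bar b$ and $\bar b'$ satisfy the same atomic formulas at stage $i$.

The next two lemmas use no property of the valuation other than F3.

**Lemma 5.1.** *Let $A$ have depth $(d,q)$, let $0<i<t-d$, and let $(\mathcal B,\bar b)\equiv_q(\mathcal B,\bar b')$. Then $i\models A(\bar b)$ iff $i\models A(\bar b')$.*

*Proof.* We use induction on the construction of $A$. Atomic formulas are covered by F3, the Boolean steps are immediate, and a block is handled by the definition of $\equiv_q$.

Let $A=\Box B$. The arrows to stages $i$ and $i+1$ are identity maps, and the induction hypothesis applies there because $i+1<t-(d-1)$. Now let $j\ge i+2$. The tuples $\bar b,\bar b'$ have the same equalities between their entries, and the same natural numbers in the same places. Hence they have exactly the same set of images under the long arrows to $j$. These arrows therefore impose the same condition on both tuples. ∎

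**Lemma 5.2.** *If $A$ has depth $(t-2,t-2)$, then $\forall x\Box A\supset\Box\forall xA$ holds at all states.*

*Proof.* Suppose $i\models\forall x\Box A(\bar a,x)$. Let $g$ be an arrow from $i$ to $j$, and let $b\in D_j$. We must show $j\models A(g\bar a,b)$.

*Case 1.* $g$ is onto. Apply the assumption to a preimage of $b$.

*Case 2.* $g$ is long. Choose $a'\in D_i$ outside $\mathbb N$ and $\bar a$. Changing the value of $g$ at $a'$ to $b$ gives another long arrow. Apply the assumption to $a'$ and this arrow.

*Case 3.* $g$ is the inclusion from stage 0 to stage 1. By Lemma 4.1(2) there is $a'\in\mathcal A$ with $(\mathcal B,\bar ab)\equiv_{t-2}(\mathcal A,\bar aa')$. By the same lemma $(\mathcal A,\bar aa')\equiv_{t-2}(\mathcal B,\bar aa')$. The assumption gives $1\models A(\bar a,a')$, so Lemma 5.1 gives $1\models A(\bar a,b)$. ∎

**Theorem 5.3.** *Let $\mathsf{K4}\subseteq\mathsf M$, where $\mathsf M\subseteq\mathsf{Grz}$ or $\mathsf M\subseteq\mathsf{GL}$, and let $\mu$ be a clock of length $t\ge2$. Then M+BF proves $\varphi_\mu$. Every proof of it uses an axiom $\forall x\Box A\supset\Box\forall xA$ in which $A$ has at least $t-1$ nested boxes or at least $t-1$ nested blocks.*

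*Proof.* Provability follows from Lemma 4.2. In a proof without such an axiom, every line would hold at all states by F1 and Lemma 5.2. This contradicts F2. ∎

*Proof of Theorem 2.2(3).* A formula of depth $(k,k)$ over $\varphi_\mu$ has depth $(k+2,k+2)$. Hence $\delta_{\mathsf M}(\varphi_\mu)\ge t-3$. If a computable $f$ bounded $\delta_{\mathsf M}$ on the theorems of depth $(2,2)$, every halting machine would halt within $f(|\varphi_\mu|)+3$ steps. This number is computable from the machine, so halting would be decidable. ∎

## 6. The Linear Lower Bound

The preceding model is not symmetric. To treat all of group II at once, we join halves of two constant-domain models.

Let $h\ge3$ and $t=2h+1$, and let $\mu$ be a clock of length $t$. For a formula $C$, let $C^*$ result from replacing every maximal subformula of the form $\Box\Gamma_j$ by $\top$. Since the $\Gamma_j$ are sentences, $*$ commutes with substitution of variables. It also commutes with $\neg,\wedge,\forall$, and $(\Box C)^*=\Box C^*$ unless $C$ is some $\Gamma_j$.

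Call $C$ *shallow* if $C^*$ has depth $(h-1,h-1)$. For every subformula $C$ of $\psi_\mu$ or of a $\Gamma_j$, the formula $C^*$ has depth $(1,2)$. It follows that subformulas of shallow formulas are shallow, and that all formulas of depth $(h-3,h-3)$ over $\psi_\mu$ are shallow.

**Theorem 6.1.** *The sentence $\psi_\mu$ has no proof in KTB+BF consisting of shallow formulas.*

*Proof.* Take $\mathcal A,\mathcal B$ from Lemma 4.1. Define two constant-domain models $\mathfrak M_{\mathcal A}$ and $\mathfrak M_{\mathcal B}$ on the worlds $0,\dots,t$, with $iRj$ iff $|i-j|\le1$. The first uses the board $\mathcal A$ at every world, and the second uses $\mathcal B$. The other letters are interpreted as in §5.

Then $\Gamma$ holds everywhere in $\mathfrak M_{\mathcal B}$, and everywhere except at $t$ in $\mathfrak M_{\mathcal A}$. Also, $\mathit{Start}$ holds at 0 in $\mathfrak M_{\mathcal A}$. Since $W$ is empty away from the two ends, induction on $C$ gives the following fact.

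**F4.** If $C$ has depth $(d,q)$, $d<i<t-d$ and $(\mathcal A,\bar a)\equiv_q(\mathcal B,\bar b)$, then $\mathfrak M_{\mathcal A},i\models C(\bar a)$ iff $\mathfrak M_{\mathcal B},i\models C(\bar b)$.

A *left state* is a pair $(i,\sigma)$ with $i\le h$ and $\sigma$ an assignment into $\mathcal A$. A *right state* has $i>h$ and an assignment into $\mathcal B$. In both cases we require $\sigma$ to have value 0 at all but finitely many variables.

Two states on the same side are *neighbours* if their assignments coincide and their indices differ by at most one. States $(h,\sigma)$ and $(h+1,\rho)$ are neighbours if $(\mathcal A,\sigma\bar x)\equiv_{t-2}(\mathcal B,\rho\bar x)$ for every tuple $\bar x$ of variables. The neighbour relation is reflexive and symmetric. Every state with index $h$ or $h+1$ has a neighbour on the other side: match its finitely many nonzero values using $\mathcal A\equiv_{t-1}\mathcal B$, and assign 0 elsewhere.

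Write $s\Vdash C$ if $C^*$ is true at $s$, evaluated in $\mathfrak M_{\mathcal A}$ for left states and in $\mathfrak M_{\mathcal B}$ for right states. This relation respects the Boolean connectives and the quantifiers. Every state forces every $\Gamma_j$.

**Claim 2.** If $\Box C$ is shallow, then $s\Vdash\Box C$ iff $s'\Vdash C$ for all neighbours $s'$ of $s$.

If $C$ is some $\Gamma_j$, both sides are true. Otherwise $(\Box C)^*=\Box C^*$, and only the edge between $h$ and $h+1$ needs attention. Let $s=(h,\sigma)$. By F4, $C^*$ holds at $(h+1,\sigma)$ in $\mathfrak M_{\mathcal A}$ iff it holds at any given right neighbour of $s$ in $\mathfrak M_{\mathcal B}$. Such a neighbour exists, so the claim follows. The case of index $h+1$ is symmetric.

We now show that each line of a shallow proof is forced at all states.

- For (A1), Claim 2 shows that $\Vdash$ obeys the Kripke clauses on all subformulas of the line, on a reflexive and symmetric frame.
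- For (A2) and (A3), the operation $*$ gives an instance of the same scheme.
- The same is true of $\forall x\Box C\supset\Box\forall xC$ unless $C$ is some $\Gamma_j$. (The formula $\forall xC$ is never a $\Gamma_j$, since these are conjunctions.) In the exceptional case all states force $\forall xC$, so they force $\Box\forall xC$ by Claim 2.
- Modus ponens and generalization preserve being forced at all states. So does necessitation, by Claim 2.

But $\psi_\mu^*$ is $\neg(\mathit{Start}\wedge\Gamma\wedge\top)$, which is false at 0 in $\mathfrak M_{\mathcal A}$. ∎

*Proof of the lower bound in Theorem 2.2(2).* Every M in group II lies between K and KTB. So $\psi_\mu$ is a theorem of modal depth $2h+2$ with $\delta_{\mathsf M}(\psi_\mu)\ge h-2$. For $n\ge8$, take $h=\lfloor n/2\rfloor-1$. For smaller $n$ the assertion is trivial. ∎

This completes the proof of Theorem 2.2.

## 7. The Relationship to Hypersequent and Nested Sequent Calculi

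We next show that the lower bounds survive a wide range of changes of proof system. Let M be in group II or III.

A *propositional inference* is a substitution instance of a propositional modal rule which preserves truth at all worlds in every model on an M-frame. A *derivable scheme* is a first-order rule whose conclusion can be derived from its premises in M+BF. Its instances arise by renaming variables and substituting formulas for predicate letters, any additional free variables being new to the scheme. Rules without premises are allowed.

**Definition 7.1.** Consider a calculus in which every line has a formula image. It is *tame* if there are a number $e$ and finitely many derivable schemes such that the following holds for all $\varphi$ and $k$. If the images of the premises and the conclusion of an inference have depth $(k,k)$ over $\varphi$, then the image of the conclusion follows from those of the premises by propositional inferences and instances of these schemes, through formulas of depth $(k+e,k+e)$ over $\varphi$.

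There is no restriction on the number or shape of the propositional inferences. Here are three examples.

- Every axiomatic system with finitely many derivable axiom and rule schemes is tame.
- Kushida's calculus $\mathsf M^{BF}$ [12, §7] is tame. Each of its quantifier rules is an instance of one scheme, up to propositional equivalence. All its other rules, including cut, are propositional inferences.
- A nested sequent calculus is tame if it consists of propositional inferences and the two usual rules for $\forall$, applicable at any node. This follows from the justification of (ii) in Lemma 3.1, which iterates the scheme (1).

**Theorem 7.2.** *The lower bounds of Theorem 2.2(2) and (3) hold for the formula images of proofs in every tame calculus, with the number 4 replaced by a constant depending on the calculus.*

*Proof.* Expand each inference as in Definition 7.1, and replace each instance of a scheme by the corresponding instance of a fixed derivation of it. We obtain a proof in M+BF with additional propositional inferences.

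Every formula substituted into a scheme occurs, up to a change of variables, in its premises or conclusion. Such a change affects neither the depth of a formula $C$ nor that of $C^*$. Hence, if the original images have depth $(k,k)$ over $\varphi_\mu$, all the new lines $C$ have depth $(k+e',k+e')$, where $e'$ depends only on the calculus. Over $\psi_\mu$, the same bound holds for the formulas $C^*$.

Propositional inferences preserve truth at all states in §5, because the states form an M-frame. Those between shallow formulas preserve being forced at all states in §6, by Claim 2. So both lower-bound arguments apply. ∎

**Corollary 7.3.** *For each of the nine logics M in groups II and III, cut-elimination fails in $\mathsf M^{BF}$. Moreover, for no $k$ is $\mathsf M^{BF}$ complete with cuts restricted to formulas of depth $(k,k)$ over the end formula.*

*Proof.* With unrestricted cut, $\mathsf M^{BF}$ proves the theorems of M+BF [12, Theorem 3.1 and §7]. In a proof of $\varphi$ with restricted cuts, every formula is an instance of a subformula of $\varphi$ or of a cut formula. So the image of every hypersequent has depth $(k+1,k)$ over $\varphi$. Apply Theorem 7.2. ∎

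For the nested sequent calculi of the third example, the same argument shows that no fixed height suffices if the formulas at the nodes have a fixed depth over the end formula. In group III, computable bounds on both quantities do not suffice either.

## 8. On the Extension to the Intuitionistic Logic of Constant Domains

The logic CD is obtained from the usual axiomatic system of intuitionistic predicate logic by adding

$$\forall x(A\vee B)\supset A\vee\forall xB\qquad(x\text{ not free in }A).\tag{D}$$

It is complete for intuitionistic Kripke models with constant domains [9]. In this section $\bot,\wedge,\vee,\supset,\forall,\exists$ are primitive. The *depth* of a formula is the maximal number of implications and blocks of like quantifiers along a branch.

**Theorem 8.1.** *For every computable $f:\mathbb N\to\mathbb N$ there is a theorem $\chi$ of CD, of depth at most 6, such that every proof of $\chi$ uses an instance of (D) in which $B$ has depth greater than $f(|\chi|)$.*

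*Proof.* We make the predicates of §4 persistent by giving them a stage argument. Let $\mu$ be the clock of a machine which halts after $t\ge2$ steps. Take unary letters $P,Q$ and ternary letters $G^+,G^-,W^+,W^-$. Write $U_s^\pm(x,y)$ for $U^\pm(s,x,y)$, where $U$ is $G$ or $W$.

Let $\mathit{Rec}_s$ be the conjunction of the following two formulas, universally quantified over $u,v,x$:

$$Z(u)\supset W_s^-(u,x),$$

$$\begin{aligned}S(u,v)\supset{}&\big[W_s^+(v,x)\wedge\exists y(G_s^+(x,y)\wedge W_s^-(u,y))\big]\\&\vee\big[W_s^-(v,x)\wedge\forall y(G_s^-(x,y)\vee W_s^+(u,y))\big].\end{aligned}$$

Let $\Theta$ be the conjunction of $\mu$ and the universal closures of:

- (I1) $Z(s)\supset P(s)$.
- (I2) $P(s)\supset U_s^+(x,y)\vee U_s^-(x,y)$ and $U_s^+(x,y)\wedge U_s^-(x,y)\supset Q(s)$, for $U=G,W$.
- (I3) $S(s,s')\wedge(P(s')\supset Q(s'))\supset Q(s)$.
- (I4) $P(s)\wedge S(s,s')\supset G_s^\mp(x,y)\vee(P(s')\supset G_{s'}^\pm(x,y))$, for both choices of sign.
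- (I5) $Z(s)\wedge H(u)\supset\mathit{Rec}_s\wedge W_s^-(u,s)$.
- (I6) $Z(x)\wedge H(s)\wedge P(s)\supset\mathit{Rec}_s\wedge W_s^+(s,x)$.

Put $\chi_\mu=\Theta\supset\forall s(Z(s)\supset Q(s))$. Its depth is 6.

*Step 1: $\chi_\mu$ is a theorem of CD.* Otherwise some world $w_0$ of a constant-domain model forces $\Theta$ and $Z(c_0)$ but not $Q(c_0)$. Following the computation from $c_0$ as in §4.1 gives $c_1,\dots,c_t$ such that the facts of (C1) are forced at $w_0$.

By (I1) and (I3) there are $w_0\le w_1\le\dots\le w_t$ such that $w_i$ forces $P(c_i)$ but not $Q(c_i)$. By (I2), $U^+_{c_i}$ and $U^-_{c_i}$ are complementary at $w_i$. By (I4), the extension of $G^+_{c_i}$ at $w_i$ is a relation $G$ independent of $i$. As in Lemma 4.2, (I5) gives $c_0\notin V_t$ and (I6) gives $c_0\in V_t$, a contradiction.

*Step 2: a countermodel.* Keep the domains and arrows of §5, including the identities, and keep the interpretation of the letters of $\mu$. At stage $i$, for $j\in\mathbb N$, let:

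- $P(j)$ hold iff $j\le i$, and $Q(j)$ hold iff $j<i$;
- $U_j^\pm(x,y)$ hold iff $j<i$, or $j=i$ and $\pm U(x,y)$ held at stage $i$ in §5.

These atoms are false when their first argument is outside $\mathbb N$. All atoms are preserved along arrows, and F3 still holds.

Interpret an intuitionistic formula $A$ by its Gödel translation $A^\circ$, which puts $\Box$ before each implication and each universal block. This is the usual Kripke forcing along arrows. Forcing is persistent, the intuitionistic axioms are forced at all states, and the rules preserve this property (cf. [8, 18]).

We check that $\Theta$ is forced everywhere. This is immediate for $\mu$, (I1) and (I2).

- For (I3), let $j<t$. If $Q(j)$ fails at stage $i$, then $i\le j$. So there is an arrow to stage $j+1$, where $P(j+1)$ holds and $Q(j+1)$ fails.
- For (I4), the only nontrivial case has $s=i$ at stage $i$, with $\pm G(x,y)$. This fact is preserved by the inclusion into stage $i+1$, and $G^\pm_{i+1}$ is total at all later stages.
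- For (I5) and (I6), both $U_s^+$ and $U_s^-$ are total after stage $s$, so the conclusions are forced there. At stage $s$ itself they therefore reduce to the classical statements $\mathit{Lose}$ and $\mathit{Win}$, which hold.

Since $Q(0)$ fails at stage 0, so does $\chi_\mu$.

*Step 3: the instances of (D).* Let $B$ have depth at most $t-2$. Then $B^\circ$ has depth $(t-2,t-2)$. Suppose that a state forces $\forall x(A\vee B)$ but not $A$. It then forces $B$ for every element of its domain, so by persistence it satisfies $\forall x\Box B^\circ$. By Lemma 5.2 it satisfies $\Box\forall xB^\circ$, that is, it forces $\forall xB$.

Thus every proof of $\chi_\mu$ uses an instance of (D) with $B$ of depth at least $t-1$. As $\chi_\mu$ is computable from the machine, the theorem follows from the undecidability of halting. ∎

## 9. Concluding Remarks

We have classified the fifteen basic modal logics with the Barcan formula by the depth that their proofs require. The depth is constant for the Euclidean logics, linear for group II, and without a computable bound for K4, KD4 and S4. The last phenomenon also occurs in CD. In groups II and III, a tame calculus whose sequents have bounded height must contain correspondingly deep formulas.

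Three questions remain open here. First, our constant bound for group I does not decide cut-elimination for Kushida's particular calculi in that group. Second, the coefficient of the linear bound in group II is only located between $1/2$ and $1$. Third, Theorem 7.2 does not cover rules which are merely admissible, or rules which introduce new predicate letters by definition. It would be of interest to know whether finitely many admissible rules, closed under substitution, can restore a computable bound for S4 with the Barcan formula.
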